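# A note on a short proof of the estimates for alternative Newton steps in barrier function methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proposed that the first Newton step for a new barrier function should use the old multiplier estimates in its Hessian, and supported the proposal with a partly heuristic analysis. We prove their estimates from two short lemmas. We assume Lipschitz continuous Hessians, convergence to a strictly complementary Kuhn–Tucker pair and a uniformly nonsingular primal-dual Jacobian. If the barrier parameter falls from $\mu$ to $\mu_+$ with $\mu^2=o(\mu_+)$, their step is asymptotically strictly feasible, and one further Newton step leaves a barrier gradient of order $\mu^4/\mu_+^2$. The same lemmas give their estimates for shifted barriers. The proof needs no barrier trajectory, no implicit function theorem and no analysis of the ill-conditioned barrier Hessian.

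**Keywords:** nonlinear optimization, barrier functions, Newton's method.

**Mathematics Subject Classifications:** 65K05, 90C30.

## 1 Introduction

This note concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

and the barrier functions

$$\Psi(x,w,s)=f(x)-\sum_{i=1}^m w_i\log(c_i(x)+s_i), \tag{1.2}$$

with weights $w_i>0$ and shifts $s_i\ge0$. The family contains the traditional barrier studied by Fiacco and McCormick (1968), and the variants of Jittorntrum and Osborne (1980), Gill *et al.* (1988), Polyak (1992) and Conn *et al.* (1997). The $k$-th outer iteration of a barrier method ends at a point $x^{(k)}$ for which

$$c(x^{(k)})+s^{(k)}>0\quad\text{and}\quad\|\nabla_x\Psi(x^{(k)},w^{(k)},s^{(k)})\|\le\omega^{(k)}, \tag{1.3}$$

where $\omega^{(k)}\to0$. The weights and shifts are then changed, and Newton's method is restarted from $x^{(k)}$.

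M. H. Wright (1995) explained why the first step after the restart tends to be infeasible. Conn, Gould and Toint (1993), whom we cite as CGT, proposed an alternative first step, following the work of Gould (1989) on the quadratic penalty function. Their paper has no numbered theorem and does not claim full rigour. For the traditional barrier, with consecutive parameters $\mu$ and $\mu_+$, its main result is as follows.

1. The standard step multiplies each active constraint by about $2-\mu/\mu_+$.
2. The alternative step multiplies it by about $\mu_+/\mu$, and leaves a barrier gradient of size $O(\mu^2/\mu_+)$.
3. One further standard step leaves a gradient of size $O(\mu^4/\mu_+^2)$. With tolerances proportional to the parameter, two steps therefore suffice if $\mu=o(\mu_+^{3/4})$.

CGT give corresponding estimates for the Jittorntrum–Osborne barrier and for the modified and Lagrangian barriers.

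We prove all of these estimates. Besides the convergence and nonsingularity assumptions of CGT, we state four conditions that they use tacitly in places:

- the Hessians are Lipschitz continuous;
- for unshifted barriers, $\mu^2=o(\mu_+)$;
- for statement 1, the standard step is short enough for its Taylor remainder to be negligible, which is automatic for linear constraints;
- for one-step termination with shifts, the tolerances satisfy the inequality $\beta_\omega<2\beta_\eta$ of Section 4.4.

Examples show that none of the first three can simply be omitted. The fourth is exactly what the comparison of orders made by CGT requires.

The closest rigorous results are the two-step superlinear convergence theorems of Benchakroun *et al.* (1993) and Dussault (1995). They construct a trajectory by the implicit function theorem, and analyse an extrapolation along it followed by a Newton correction. Wright and Jarre (1999) treat linear objectives. S. J. Wright (2001) analyses the primal Newton iteration by splitting the barrier Hessian and gradient along the active constraint gradients and their null space. For methods that retain the dual iterate, Gould *et al.* (2001) show that one step suffices. The recent extensions of that result also rest on a trajectory (Heeman and Forsgren, 2025, who survey this literature) or on separate feasibility lemmas (Obara *et al.*, 2025).

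We replace these constructions by one induction on the primal-dual residual. It yields feasibility and the gradient bound together, for every step and for both shifted and unshifted barriers. The ingredients are not new. The expanded Newton system and its quadratic residual come from Gould (1989) and CGT. Lemma 1 is a residual form of the familiar fact that, in sequential quadratic programming, the multiplier error enters only in a product with the primal error (Fletcher, 1987, Section 12.4). Deducing feasibility from complementarity is common in primal-dual analyses. Our contribution is the induction hypothesis of Lemma 2 and the short proof that results.

Section 2 fixes the notation and assumptions. Section 3 proves the general estimate, and Section 4 specializes it to each choice of shifts and weights. Section 5 contains the examples.

## 2 Notation

We write $g=\nabla f$ and $a_i=\nabla c_i$. The matrix $A$ has rows $a_i^T$, the Hessian of the Lagrangian is $H(y,\lambda)=\nabla^2f(y)-\sum_i\lambda_i\nabla^2c_i(y)$, and $D[v_i]$ is the diagonal matrix with entries $v_i$.

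The index $k$ is usually suppressed. Thus $x,w,s,\mu,\omega$ belong to iteration $k$, and $w^+,s^+,\mu_+,\omega_+$ to iteration $k+1$. All limits are taken as $k\to\infty$, and all assertions, including those made with $O$ and $\Theta$, are for sufficiently large $k$. Put

$$\Psi_+(y)=\Psi(y,w^+,s^+),\qquad u_i(y)=\frac{w_i^+}{c_i(y)+s_i^+},\qquad \lambda_i^A=\frac{w_i}{c_i(x)+s_i},$$

so that $\nabla\Psi_+=g-A^Tu$. We call $y$ *interior* if $c(y)+s^+>0$. The primal-dual residual and its Jacobian $K=(F_y\ \ F_z)$ are

$$F(y,z)=\begin{pmatrix}g(y)-A(y)^Tz\\ D[c_i(y)+s_i^+]z-w^+\end{pmatrix},\qquad K(y,z)=\begin{pmatrix}H(y,z)&-A(y)^T\\ D[z_i]A(y)&D[c_i(y)+s_i^+]\end{pmatrix}.$$

The following assumptions are in force throughout Sections 3 and 4.

**AS1.** The Hessians of $f$ and the $c_i$ are Lipschitz continuous near a point $x^*$.

**AS2.** The pair $(x,\lambda^A)$ converges to a Kuhn–Tucker pair $(x^*,\lambda^*)$ of (1.1), and $\lambda_i^*>0$ for all $i$ in $\mathcal A=\{i:c_i(x^*)=0\}$.

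**AS3.** There is a constant $\kappa$ with $\|K(x,\lambda^A)^{-1}\|\le\kappa$.

AS3 is the bounded-inverse proviso of CGT. It follows from the usual conditions by a classical argument (Fiacco and McCormick, 1968), which we recall. Suppose that the active gradients at $x^*$ are independent, that the columns of $Z$ form a basis of their null space, and that $Z^TBZ$ is nonsingular. Then

$$M(B)=\begin{pmatrix}B&-A(x^*)^T\\ D[\lambda_i^*]A(x^*)&D[c_i(x^*)]\end{pmatrix} \tag{2.1}$$

is nonsingular. Indeed, if $(d,v)$ is a null vector, the lower rows give $v_i=0$ for $i\notin\mathcal A$ and $d=Zp$ for some $p$. The upper rows then give $Z^TBZp=0$, so $d=0$ and finally $v=0$. Now take $B=H(x^*,\lambda^*)$. We see that independence and second-order sufficiency imply AS3 for all sufficiently small shifts, with $\kappa$ independent of the shifts.

## 3 Motivation and the basic estimate

Given $y$ and $\lambda$, consider the Newton equations

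$$K(y,\lambda)\begin{pmatrix}d\\ z'-\lambda\end{pmatrix}=-F(y,\lambda). \tag{3.1}$$

At an interior point, eliminating $z'$ gives the equivalent system

$$\Big(H(y,\lambda)+A(y)^TD\big[\lambda_i/(c_i(y)+s_i^+)\big]A(y)\Big)d=-\nabla\Psi_+(y).$$

For $\lambda=u(y)$ the matrix is $\nabla^2\Psi_+(y)$, and $d$ is the *standard* Newton step. At $y=x$ we denote this step by $\delta x^N$ and write $\lambda^N=u(x)$. The *alternative* step $\delta x^A$ is obtained from $y=x$ and $\lambda=\lambda^A$.

The difficulty with statement 3 is that the derivatives of $\Psi_+$ blow up as the weights decrease, so the usual Newton estimate is not uniform in $k$. Those of $F$ do not blow up, but a standard step discards $z'$ and restarts from the less accurate multiplier $u(y)$. The remedy is to keep the discarded multiplier in the analysis. Since $F$ is affine in its second argument, (3.1) is equivalent to

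$$F(y,z')+F_y(y,\lambda)d=0, \tag{3.2}$$

and also, *for any vector $z$*, to

$$K(y,\lambda)\begin{pmatrix}d\\ z'-z\end{pmatrix}=-F(y,z). \tag{3.3}$$

We may therefore bound the step using a better multiplier than the one with which it was computed.

**Lemma 1.** *Let $y\to x^*$, $\lambda\to\lambda^*$, $z\to\lambda^*$ and $\rho=\|F(y,z)\|\to0$. Then (3.1) has a unique solution, and*

$$d=O(\rho),\qquad z'-z=O(\rho),\qquad F(y+d,z')=O\big(\rho^2+\rho\|\lambda-z\|\big).$$

*Proof.* Since $K(y,\lambda)-K(x,\lambda^A)\to0$, AS3 gives $\|K(y,\lambda)^{-1}\|\le2\kappa$. The first two bounds now follow from (3.3). By Taylor's theorem and (3.2),

$$F(y+d,z')=\big(F_y(y,z')-F_y(y,\lambda)\big)d+O(\|d\|^2)=O\big(\|z'-\lambda\|\,\|d\|+\|d\|^2\big).$$

Finally, $\|z'-\lambda\|\le\|\lambda-z\|+O(\rho)$. ∎

Let $\nu$ be the smallest of $1$ and the weights $w_i^+$, $i\in\mathcal A$. For a nonnegative sequence $t\to0$, we say that $y\to x^*$ is *$t$-centred* if

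$$F(y,z)=O(\nu t)\quad\text{for some sequence } z\to\lambda^*. \tag{3.4}$$

**Lemma 2.** *If $y$ is $t$-centred, then $y$ is interior and $\nabla\Psi_+(y)=O(t)$. Moreover, the standard Newton step from $y$ is well defined and leads to a $t^2$-centred point.*

*Proof.* The lower rows of (3.4) are

$$(c_i(y)+s_i^+)z_i=w_i^++O(\nu t). \tag{3.5}$$

If $i\in\mathcal A$, the right side is at least $\nu/2$ and $z_i\to\lambda_i^*>0$, so $c_i(y)+s_i^+\ge\nu/(4\lambda_i^*)$. If $i\notin\mathcal A$, then $c_i(y)+s_i^+\ge\nu c_i(x^*)/2$. Thus $y$ is interior, and dividing (3.5) by $c_i(y)+s_i^+$ gives $z-u(y)=O(t)$. Hence

$$\nabla\Psi_+(y)=\big(g(y)-A(y)^Tz\big)+A(y)^T\big(z-u(y)\big)=O(t).$$

Now apply Lemma 1 with $\lambda=u(y)$ and $\rho=O(\nu t)$. It gives $y+d\to x^*$, $z'\to\lambda^*$ and $F(y+d,z')=O(\nu^2t^2+\nu t^2)=O(\nu t^2)$. ∎

Put $y_0=x+\delta x^A$, and let $y_{j+1}$ be the standard Newton iterate from $y_j$. Let $\epsilon=\|F(x,\lambda^A)\|$. By (1.3),

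$$\epsilon\le\omega+\|r\|,\qquad\text{where}\quad r_i=(c_i(x)+s_i^+)\lambda_i^A-w_i^+. \tag{3.6}$$

**Theorem 3.** *Suppose that AS1–AS3 hold and $\epsilon^2=o(\nu)$. Then, for each fixed $j\ge0$, the point $y_j$ is well defined and interior, and*

$$\nabla\Psi_+(y_j)=O\big((\epsilon^2/\nu)^{2^j}\big). \tag{3.7}$$

*Furthermore,*

$$c_i(y_0)+s_i^+=w_i^+/\lambda_i^A+O(\epsilon w_i^++\epsilon^2)\quad\text{for } i\in\mathcal A. \tag{3.8}$$

*Proof.* Lemma 1, with $y=x$ and $\lambda=z=\lambda^A$, gives $y_0\to x^*$, $z'=\lambda^A+O(\epsilon)$ and $F(y_0,z')=O(\epsilon^2)$. So $y_0$ is $(\epsilon^2/\nu)$-centred, and (3.7) follows by repeated use of Lemma 2. For (3.8), divide $(c_i(y_0)+s_i^+)z_i'=w_i^++O(\epsilon^2)$ by $z_i'$. ∎

The constants in these bounds depend only on $f$, $c$, $x^*$, $\lambda^*$, $\kappa$ and $j$, and not otherwise on the weights or shifts. The proofs apply equally along any subsequence on which the assumptions hold.

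## 4 Shifts and weights

To apply Theorem 3 to a particular method, we need only estimate $r$ and $\nu$.

### 4.1 Traditional barrier functions

Here the shifts vanish and $w_i^{(k)}=\mu^{(k)}$, where $\mu^{(k)}$ decreases to zero. So that the next subsection is covered too, we require of the weights only that

$$w^{(k)}=O(\mu^{(k)}),\qquad\text{and}\quad w_i^{(k)}/\mu^{(k)}\ \text{has a positive limit for each } i\in\mathcal A. \tag{4.1}$$

**Theorem 4.** *Suppose that AS1–AS3 and (4.1) hold, the shifts are zero, $\mu^{(k)}$ decreases to zero, and $\omega^{(k)}=\kappa_1\mu^{(k)}$ for a constant $\kappa_1>0$. Suppose also that $q=\mu^2/\mu_+\to0$.*

*(i) The point $y_0=x+\delta x^A$ is strictly feasible, $\nabla\Psi_+(y_0)=O(\mu^2/\mu_+)$, and*

$$c_i(y_0)=(w_i^+/w_i)\,c_i(x)+O(\mu^2)\quad\text{for } i\in\mathcal A.$$

*(ii) The point $y_1$ is strictly feasible and $\nabla\Psi_+(y_1)=O(\mu^4/\mu_+^2)$. It satisfies the stopping rule of iteration $k+1$ if $\mu=o(\mu_+^{3/4})$.*

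*(iii) If $\delta x^N$ solves the standard Newton equations at $x$ and tends to zero, then*

$$c_i(x+\delta x^N)=(2-w_i/w_i^+)\,c_i(x)+O\big(q^2+\|\delta x^N\|^2\big)\quad\text{for } i\in\mathcal A. \tag{4.2}$$

*If $\|\delta x^N\|^2=o(q)$ and $\limsup\mu_+/\mu<\frac12$, then $x+\delta x^N$ violates every active constraint.*

*Proof.* We have $r=w-w^+$, so $\epsilon=O(\mu)$. Also $1/\nu=O(1/\mu_+)$ and $w_i^+/\lambda_i^A=(w_i^+/w_i)c_i(x)$. Parts (i) and (ii) are therefore instances of Theorem 3, since $\mu=o(\mu_+^{3/4})$ means that $q^2=o(\omega_+)$.

For (iii), write $d=\delta x^N$ and evaluate $c_i$, $a_i$ and $A$ at $x$. For $i\in\mathcal A$ we have $c_i=w_i/\lambda_i^A=\Theta(\mu)$, so $\lambda^N$ is bounded. The lower rows of (3.1), and the upper rows of (3.3) with $z=\lambda^A$, give

$$z_i'=\lambda_i^N(1-a_i^Td/c_i),\qquad A^T(z'-\lambda^A)=O(\mu+\|d\|).$$

The inactive components of $z'$ and $\lambda^A$ are $O(\mu)$. By AS3, the limit of $K(x,\lambda^A)$ is nonsingular. Its rows include $(\lambda_i^*a_i(x^*)^T,\,0)$ for $i\in\mathcal A$, so the active gradients are independent. Hence $z'-\lambda^A=O(\mu+\|d\|)$.

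For $i\in\mathcal A$ we have $\lambda_i^A/\lambda_i^N=w_i/w_i^+$ and $c_i/\lambda_i^N=\Theta(q)$, so

$$c_i+a_i^Td=(2-z_i'/\lambda_i^N)\,c_i=(2-w_i/w_i^+)\,c_i+O\big(q(\mu+\|d\|)\big).$$

Taylor's theorem and $\mu\le q$ now give (4.2). Under the last hypotheses, $w_i^+/w_i\le\tau$ for some $\tau<\frac12$. The leading term of (4.2) is then at most $-(1-2\tau)c_iw_i/w_i^+=-\Theta(q)$, while the remainder is $o(q)$. ∎

For the traditional weights $w_i^+/w_i=\mu_+/\mu$, and Theorem 4 gives statements 1–3 of the introduction.

**Remark.** If $K(x,\lambda^N)$ has a bounded inverse, then (3.3) gives $\delta x^N=O(\mu)$, so the condition $\|\delta x^N\|^2=o(q)$ holds.

There is also a criterion that permits $\mu_+/\mu\to0$. In (3.3), with $y=x$, $\lambda=\lambda^N$ and $z=\lambda^A$, multiply the lower row of each active constraint by $w_i/w_i^+$. The right side is then $O(q)$. Along any subsequence on which $\mu_+/\mu\to\theta$, the matrix tends to $M(H(x^*,\theta\lambda^*))$. Hence $\delta x^N$ exists and is $O(q)$, provided that $Z^TH(x^*,\theta\lambda^*)Z$ is nonsingular for every such $\theta$. For linear constraints the limit matrix is that of $K(x,\lambda^A)$, so AS3 alone suffices.

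### 4.2 The barrier function of Jittorntrum and Osborne

The shifts again vanish, and $w_i^+=\mu_+w_i/c_i(x)=\mu_+\lambda_i^A$. By AS2, $w^{(k)}/\mu^{(k)}\to\lambda^*$, so (4.1) holds. Theorem 4 thus applies with the same conditions on $\mu$ and $\omega$. In this case $w_i/w_i^+=c_i(x)/\mu_+$, and part (i) reads

$$c_i(x+\delta x^A)=\mu_++O(\mu^2)\quad\text{for } i\in\mathcal A.$$

### 4.3 Shifted barrier functions

Suppose that the shifts are positive and bounded, and that $w_i^{(k)}/s_i^{(k)}\to\lambda_i^*$. Then

$$r_i=\lambda_i^Ac_i(x)+s_i^+\big(\lambda_i^A-w_i^+/s_i^+\big)\to0,$$

which is all that CGT assert for this class. Theorem 3 applies whenever the updates also ensure that $\epsilon^2=o(\nu)$.

### 4.4 Modified and Lagrangian barrier functions

In the first phase of these methods, $(w^+,s^+)=(\mu_+/\mu)(w,s)$ with $\mu_+<\mu$. This gives $r_i=(1-\mu_+/\mu)\lambda_i^Ac_i(x)\to0$, and CGT claim no rate. In the asymptotic phase the parameter stays at a value $\bar\mu\in(0,1)$, and

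$$s_i^+=\bar\mu(\lambda_i^A)^\alpha,\qquad w_i^+=\lambda_i^As_i^+, \tag{4.3}$$

for a fixed $\alpha\in[0,1]$. Polyak's method has $\alpha=0$. The Lagrangian barrier method uses (4.3) when

$$\big\|\big(\bar\mu\lambda_i^Ac_i(x)/s_i\big)_{i=1}^m\big\|\le\eta^{(k)}=\kappa_\eta\bar\mu^{\beta_\eta k},\qquad\text{and takes}\quad\omega^{(k)}=\kappa_\omega\bar\mu^{\beta_\omega k}, \tag{4.4}$$

where $\kappa_\eta,\kappa_\omega>0$ and $0<\beta_\eta<\min(1,\beta_\omega)$.

**Theorem 5.** *Suppose that AS1–AS3 hold and that (4.3) is used for all large $k$. Then $\epsilon\to0$, the points $x$, $x+\delta x^A$ and $x+\delta x^N$ are interior, and*

$$\nabla\Psi_+(x+\delta x^A)=O(\epsilon^2/\bar\mu),\qquad\nabla\Psi_+(x+\delta x^N)=O(\epsilon^2/\bar\mu^2).$$

*The constants depend on $\bar\mu$ only through $\kappa$. If (4.4) also holds, the two bounds are $O(\bar\mu^{2\beta_\eta k-1})$ and $O(\bar\mu^{2\beta_\eta k-2})$. If in addition $\beta_\omega<2\beta_\eta$, both new points satisfy the stopping rule of iteration $k+1$.*

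*Proof.* Here $r_i=\lambda_i^Ac_i(x)\to0$, so $\epsilon\to0$, while $1/\nu=O(1/\bar\mu)$. Theorem 3 gives the assertions about $\delta x^A$. Taking $z=\lambda^A$ shows that $x$ itself is $(\epsilon/\nu)$-centred, and two applications of Lemma 2 give the assertions about $x$ and $\delta x^N$.

By (4.3) and AS2, $s_i/\bar\mu=O(1)$. Hence (4.4) gives $r=O(\eta^{(k)})$ and $\epsilon=O(\bar\mu^{\beta_\eta k})$. The resulting bounds are $o(\omega^{(k+1)})$ when $\beta_\omega<2\beta_\eta$. ∎

The first bound is equation (4.47) of CGT. The second improves their equation (4.42) by a factor $\bar\mu$.

## 5 Examples

Each example uses the traditional weights and satisfies (1.3), with $\omega^{(k)}=\kappa_1\mu^{(k)}$, as well as AS2 and AS3.

**The rate of decrease of $\mu$.** Let $f(x)=c(x)=x$ on $\mathbb R$, and take $x=\mu/(1-\mu)$. Then

$$y_0=\frac{\mu_+-\mu x}{1-\mu},$$

which is infeasible if $\mu_+\le\mu^2$. So the condition $q\to0$ cannot be omitted.

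Now let $q\to0$ and $\mu_+=o(\mu)$, and put $e_j=1-y_j/\mu_+$. Direct calculation gives $e_0\sim q$, $e_{j+1}=e_j^2$ and $\Psi_+'(y_j)=-e_j/(1-e_j)$. The orders in (3.7) are therefore attained, and the exponent $3/4$ in Theorem 4 cannot be lowered.

**The remainder for the standard step.** Let $f=x_1-\frac12x_2^2$ and $c=x_1-2x_2^2$, and take $x=(\mu+2\mu^2,\mu)$. With $\theta=\mu_+/\mu\ne\frac14$, the standard equations are nonsingular and

$$c(x+\delta x^N)=(2-1/\theta)\,c(x)-\frac{18\mu^2}{(4\theta-1)^2}.$$

For $\theta=\frac14+\mu$ the last term is $-9/8$. Thus the formula in statement 1 needs some restriction on $\delta x^N$.

**Smoothness.** Let $f(x)=\frac12x^2+|x|^{9/4}$ and $c\equiv1$, and take $x=\mu$ and $\mu_+=\mu/4$. A Newton step sends a small $y>0$ to a point of order $y^{5/4}$. Hence $\Psi_+'(y_1)=\Theta(\mu^{25/16})$, whereas $q^2=\Theta(\mu^2)$. Continuity of the Hessians alone is therefore not enough for statement 3.

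## 6 Conclusions

Under AS1–AS3, an alternative step with $\epsilon^2=o(\nu)$ produces an $(\epsilon^2/\nu)$-centred point. Every $t$-centred point is interior, has barrier gradient $O(t)$, and is sent by a standard step to a $t^2$-centred point. These two facts account for all the gradient estimates of Conn, Gould and Toint, and for the feasibility of their step. The analysis is local, and concerns unit steps with exact Hessians.
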